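# A Sharp Converse to the Wasserstein Bound on Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of a learning problem with Lipschitz rewards is bounded by a sum of Wasserstein distances between the true outcome law and its Bayesian prediction. For Markov decision processes with one state, this bound depends on the reward only through its Lipschitz constant. We ask whether some Lipschitz reward attains it. Over model classes of doubling dimension at most $D$, we show that the largest ratio between the bound and the regret of the hardest reward at horizon $T$ has order $\log^2D\cdot\log(1+T/\log^2D)$, for all $T$ and all large $D$. With no restriction on dimension, the bound can be of order $T$ while every Lipschitz reward has constant regret. For arbitrary classes on a bounded subset of $\mathbb R^d$, it is tight up to factors polylogarithmic in $d$ and $T$. The proof uses minimax duality to turn small regret into a calibrated guess of the model, and then repeatedly halves a mutual information.

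## I. Introduction

Information-theoretic regret bounds replace a decision problem by a statistical one: an agent that predicts its environment well can also act well. Xu and Raginsky [1] developed such bounds for the minimum excess risk in supervised learning, and Gouverneur et al. [2] did so for the minimum Bayesian regret (MBR) in reinforcement learning. Minimax theorems carry Bayesian bounds to the worst case [3], [4].

Bongole et al. [5] applied this method to Markov decision processes (MDPs). Their Theorem 2 bounds the minimax regret by the Lipschitz constant of the reward times a sum of Wasserstein distances. With a single state, those distances do not involve the reward at all. This suggests a question: *if every Lipschitz reward admits a policy with small regret, must the Wasserstein bound be small?*

One cannot simply reward the agent for estimating the outcome law, since expected rewards are affine in that law and the Wasserstein error is not. Kantorovich–Rubinstein duality does not settle the matter either. It supplies a test function after the estimate has been made, whereas a reward is fixed in advance and known to the agent.

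The closest earlier results address different questions. Lower bounds on the minimum excess risk [6] concern a given loss. Lower bounds for Wasserstein estimation [7] concern particular classes and do not produce a reward. Omniprediction [8] and U-calibration [9] ask one forecast to serve many rewards, while here each reward has its own policy. We know of no earlier converse for general model classes.

The contributions are as follows. (i) We prove a converse for every class of finite doubling dimension. (ii) We prove a second converse that restricts only the outcome space. (iii) We deduce that the Wasserstein bound has the correct growth rate for parametric classes, and the correct exponent for all classes of bounded Euclidean outcomes. (iv) We construct classes showing that the first converse is sharp jointly in the dimension and the horizon.

Several tools are borrowed. Lemma 1 is a form of Strassen's theorem and of barycentric transport duality [10], [11]. The confidence amplification in Theorem 1 is due to Nemirovsky and Yudin [12], and Theorem 3 uses the posterior sampling identity of [13]. Theorem 3 also uses truncated distances indexed by large subfamilies of partitions. We recall that device from a counterexample to the duality conjecture for metric entropy, which we attribute from memory, unverified, to a 2026 OpenAI preprint. No result from that work is used.

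## II. Notation and Preliminaries

Mutual information $I(\cdot\,;\cdot)$ is measured in nats, and $Y^n=(Y_1,\dots,Y_n)$. The letters $c$ and $C$ denote positive absolute constants. Expectations of random measures are mixtures.

Let $(\mathcal Y,\rho)$ be a Polish metric space. For laws with finite first moment, the Kantorovich–Rubinstein formula [14] reads
$$W(P,Q)=\sup_{f\ 1\text{-Lipschitz}}\int f\,d(P-Q).$$
Thus $W$ is jointly convex. Two mixtures of the same laws, from a set of $W$-diameter $R$, are within $R$ times the total variation distance between their weights.

We use Fan's minimax theorem [15] in the following form. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space and let $\mathcal R$ be convex. If $G:\mathcal K\times\mathcal R\to\mathbb R$ is affine in each argument and continuous in the first, then
$$\min_{\mathcal K}\sup_{\mathcal R}G=\sup_{\mathcal R}\min_{\mathcal K}G.$$
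In both applications, $\mathcal K$ consists of the randomized rules that map data with law $Q$ into a finite set. It is weak\* compact in a finite power of $L^\infty(Q)$.

## III. Model and Definitions

We take the model of [5] with one state. The parameter $\theta$ lies in a standard Borel space $\mathcal O$, and the outcomes $Y_1,Y_2,\dots$ are i.i.d. with law $P_\theta$. At time $t$ the agent chooses $A_t$ and receives $r(Y_t,A_t)$. As in [5], the outcome $Y_t$ then enters the history.

We assume that $\theta\mapsto P_\theta$ is a Borel kernel, that each $P_\theta$ has a finite first moment, and that the class $\{P_\theta\}$ is totally bounded under $W$. Its diameter is denoted by $\Delta$.

**Definition 1 (Admissible Reward).** A reward $r$ is admissible if its action set is finite and every $r(\cdot,a)$ is $1$-Lipschitz. We write $\bar r(\theta,a)=\int r(y,a)\,dP_\theta(y)$.

The regret of a policy is the expectation of $\sum_{t\le T}[\max_a\bar r(\theta,a)-\bar r(\theta,A_t)]$. Let $\mathfrak M_T(r)$ be the minimax regret, and let $\mathfrak F^*_T(r)$ be the supremum over priors of the MBR. Always $\mathfrak F^*_T(r)\le\mathfrak M_T(r)$. Equality holds under the duality conditions of [5], and in particular when $\mathcal O$ is finite [5, Corollary 1].

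**Definition 2 (Lipschitz Regret).** The Lipschitz regret of the class is $\mathfrak L_T=\sup_r\mathfrak F^*_T(r)$, where the supremum is over admissible rewards.

Every lower bound on $\mathfrak L_T$ is therefore a lower bound on $\sup_r\mathfrak M_T(r)$. The reward may depend on $T$.

**Definition 3 (Wasserstein Bound).** For $\Theta\sim\mu$, let
$$w_t(\mu)=\mathbb E\,W\big(P_\Theta,\mathbb E[P_\Theta\mid Y^{t-1}]\big),\qquad \mathfrak W_T=\sup_\mu\sum_{t=1}^Tw_t(\mu).$$

This is the right-hand side of [5, Theorem 2, part 2] for one state and Lipschitz constant one. The underlying Bayesian inequality [2] states that $\mathfrak L_T\le\mathfrak W_T$.

**Definition 4 (Doubling Dimension).** The class has doubling dimension at most $D$ if, for every $u>0$, each subset of $W$-diameter at most $2u$ is a union of at most $2^D$ sets of diameter at most $u$.

Two auxiliary quantities appear in the proofs. With $\Theta'$ an independent draw from the posterior given $Y^n$, put
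$$\omega_n(\mu)=\mathbb E\,W(P_\Theta,P_{\Theta'}).$$
The largest one-step Bayesian regret after $n$ outcomes is
$$\delta_n=\sup_{\mu,r}\Big\{\mathbb E\max_a\bar r(\Theta,a)-\mathbb E\max_a\mathbb E[\bar r(\Theta,a)\mid Y^n]\Big\}.$$

**Proposition 1.** *For $0\le n<T$ and every prior $\mu$,*
$$\delta_n\le\frac{\mathfrak L_T}{n+1},\qquad w_T(\mu)\le\omega_{T-1}(\mu)\le\Delta\le2\mathfrak L_T .$$

*Proof.* Actions do not affect observations, so the MBR is the sum over $n<T$ of the expression in braces. These terms are nonnegative and nonincreasing in $n$ by Jensen's inequality. This gives the first claim and shows that $\mathfrak L_T$ is nondecreasing.

Convexity of $W$ gives $w_T\le\omega_{T-1}\le\Delta$. Finally, take the uniform prior on two models and a $1$-Lipschitz $f$ with mean zero under their mixture. The two rewards $f$ and $-f$ have first-round regret $\frac12|\int f\,d(P_\theta-P_{\theta'})|$. Taking suprema gives $\Delta\le2\mathfrak L_1$. ∎

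## IV. Converse Theorems

### A. Calibration and halving of information

We first show that if no Lipschitz reward is hard, the agent can make a calibrated guess of the model. The guess need not be accurate.

**Lemma 1.** *Let $J$ be a Borel function of $\Theta\sim\mu$ taking finitely many values, with probabilities $p_j>0$. There is a randomized function $A$ of $Y^n$, with the same law as $J$, such that*
$$\sum_jp_j\,W\big(\mathbb E[P_\Theta\mid J=j],\ \mathbb E[P_\Theta\mid A=j]\big)\le\delta_n .$$

*Proof.* Use the values of $J$ as actions. For a randomized rule producing $A$ from $Y^n$, and an admissible reward $r$ on these actions, set
$$G=\mathbb E\,\bar r(\Theta,J)-\mathbb E\,\bar r(\Theta,A).$$
This is affine in both arguments and weak\* continuous in the rule. For each $r$, the Bayes rule achieves $G\le\delta_n$. By the minimax theorem, one rule achieves $G\le\delta_n$ for all $r$.

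Rewards $r(y,j)=\beta_j$ are admissible for arbitrary real $\beta_j$. This forces $\mathbb P(A=j)=p_j$. Maximizing $G$ over each function $r(\cdot,j)$ separately now gives the claim. ∎

A *sketch* is a random variable $V$ with finitely many values, each a law on $\mathcal Y$ with finite first moment. It is drawn from a kernel given $\Theta$, conditionally independently of the outcomes. Its *bias* is
$$b=\mathbb E\,W(P_\Theta,\mathbb E[V\mid\Theta]).$$

The next lemma is the main step. The information in a sketch can always be halved, at the cost of either $n$ outcomes or $\delta_n$ additional bias.

**Lemma 2.** *Let $V$ be a sketch with bias $b$ whose values have $W$-diameter at most $R$. For all integers $k,n\ge0$ and $m\ge kn$,*
$$\omega_m(\mu)\le2b+2k\delta_n+R\sqrt{2^{1-k}I(\Theta;V)} .\tag{1}$$

*Proof.* We use induction on $k$, for all priors and sketches simultaneously.

Let $k=0$. Since $\Theta'$ and $\Theta$ have the same law, $\omega_m\le2\,\mathbb E\,W(P_\Theta,\mathbb EV)$. The triangle inequality and Pinsker's inequality bound this by $2b+2R\sqrt{I(\Theta;V)/2}$, which is (1).

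Let $k\ge1$. As $V$ and $Y^n$ are conditionally independent given $\Theta$,
$$I(\Theta;V)=I(\Theta;V\mid Y^n)+I(Y^n;V).$$
One of the two terms is at most $I(\Theta;V)/2$.

*Case 1: the first term is.* Apply the induction hypothesis to the posterior given $Y^n$, with the same kernel for $V$ and with $m-n$ further outcomes. Now average over $Y^n$. The left-hand side becomes $\omega_m(\mu)$, the bias becomes $b$, and the information becomes $I(\Theta;V\mid Y^n)$. Concavity of the square root gives (1).

*Case 2: the second term is.* Fix $\eta>0$. Partition the class into finitely many Borel cells of diameter at most $\eta$, and let $J$ be the cell of $\Theta$, ignoring null cells. Take $A$ from Lemma 1, using independent randomization. Then $V-\Theta-Y^n-A$ is a Markov chain.

Define a new sketch $\tilde V$ as follows: when $J=j$, draw $\tilde V$ from the law of $V$ given $A=j$. Since $A$ and $J$ have the same law, so do $(A,V)$ and $(J,\tilde V)$. Hence
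$$I(\Theta;\tilde V)=I(J;\tilde V)=I(A;V)\le I(Y^n;V)\le\tfrac12I(\Theta;V).$$

To bound the new bias, compare on $\{J=j\}$ the successive measures
$$P_\Theta,\qquad\mathbb E[P_\Theta\mid J=j],\qquad\mathbb E[P_\Theta\mid A=j],\qquad\mathbb E[V\mid A=j].$$
The last one equals $\mathbb E[\tilde V\mid\Theta]$. The first distance is at most $\eta$. The second averages to at most $\delta_n$ by Lemma 1. The third averages to at most $b$, by joint convexity and the identity $\mathbb E[V\mid A]=\mathbb E[\mathbb E[V\mid\Theta]\mid A]$.

Thus $\tilde V$ has bias at most $b+\delta_n+\eta$. Apply the induction hypothesis to $\tilde V$ and let $\eta\to0$. ∎

### B. Converse with a dimension condition on the class

For $D\ge2$, write $\ell=\log_2D$ and
$$\Lambda(T,D)=\sum_{t=1}^T\min\{1,\ell^2/t\}\asymp\ell^2\log(1+T/\ell^2).$$

**Theorem 1.** *Suppose the class has doubling dimension at most $D$, where $D\ge2$. For every prior $\mu$ and every $T\ge1$,*
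$$w_T(\mu)\le C\,\mathfrak L_T\min\{1,\ell^2/T\}.\tag{2}$$
*Consequently,*
$$\mathfrak L_T\le\mathfrak W_T\le C\,\Lambda(T,D)\,\mathfrak L_T.$$

*Proof.* The second statement follows by summing (2), since $\mathfrak L_t$ is nondecreasing. By Proposition 1, it suffices to prove $\omega_{T-1}(\mu)\le C\ell^2\mathfrak L_T/T$ when $T\ge2$ and $\mathfrak L_T>0$. Set
$$k=\lceil\ell\rceil+33,\qquad\Gamma=64k^2\mathfrak L_T .$$
All estimators below are randomized and take finitely many values in the class. Say that $m$ outcomes *resolve scale $u$* if some estimator based on them has $W$-error greater than $u$ with probability at most $1/4$, for $\mu$-almost every $\theta$.

*Step 1: local estimation.* Let $u\ge\Gamma/T$, and let $\mathcal O'\subseteq\mathcal O$ be Borel with $W$-diameter at most $512u$. We claim that at most $\Gamma/(2u)$ outcomes give error at most $u$ with probability at least $4/5$, for $\mu$-almost every $\theta\in\mathcal O'$. We may assume $\mu(\mathcal O')>0$.

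Partition $\mathcal O'$ into at most $2^{14D}$ Borel cells of diameter at most $u/32$, and choose a representative law in each. For any prior $\nu$ on $\mathcal O'$, the representative of the true cell is a sketch with bias at most $u/32$ and information at most $10D$.

Take $n=\lfloor32k\mathfrak L_T/u\rfloor$. Then $kn\le\Gamma/(2u)<T$, and Proposition 1 gives $2k\delta_n\le u/16$. After $kn$ outcomes, output the representative of a posterior draw. By Lemma 2, its expected error is at most
$$\frac u{32}+\frac u{16}+\frac u{16}+512u\sqrt{20\cdot2^{-k}D}\ \le\ \frac{6u}{32}<\frac u5 .$$
By Markov's inequality, its $\nu$-average failure probability is at most $1/5$.

Now let $\nu$ range over the priors on $\mathcal O'$ with bounded density relative to $\mu$. The average failure probability is affine in $\nu$ and in the estimator. It is also weak\* continuous in the estimator, taking $Q$ to be the law of the data under $\mu$. The minimax theorem gives one estimator that works for all such $\nu$. This proves the claim.

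*Step 2: amplification.* Suppose $m$ outcomes resolve scale $u$. Run the estimator on $j$ independent blocks. Output an estimate that is within $2u$ of more than half of the $j$ estimates, or the first estimate if none is.

If more than half are within $u$ of the truth, such an estimate exists and its error is at most $3u$. By Hoeffding's inequality, $jm$ outcomes therefore give error at most $3u$ except with probability $e^{-j/8}$.

*Step 3: induction on scales.* We show that every $u\ge\Gamma/T$ is resolved by at most $\Gamma/u$ outcomes. For $u\ge\Delta$, no outcomes are needed. It is therefore enough to pass from $48u$ to $u$.

Step 2 with $j=24$ uses at most $\Gamma/(2u)$ outcomes and locates the truth within $144u$, except with probability $e^{-3}<1/20$. Apply Step 1, with fresh outcomes, to the ball of radius $144u$ around this estimate. Only finitely many balls can occur, so the exceptional parameters form a null set. In total we use at most $\Gamma/u$ outcomes and fail with probability at most $1/20+1/5=1/4$.

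*Step 4: expectation.* For an integer $j\ge1$, apply Steps 3 and 2 at scale $u=j\Gamma/(T-1)$. This gives an estimator based on $Y^{T-1}$ whose error exceeds $3u$ with probability at most $e^{-j/8}$. The pairs $(\Theta,Y^{T-1})$ and $(\Theta',Y^{T-1})$ have the same law, so
$$\mathbb P\Big(W(P_\Theta,P_{\Theta'})>\frac{6j\Gamma}{T-1}\Big)\le2e^{-j/8}.$$
Summing these tail bounds gives $\omega_{T-1}(\mu)\le102\,\Gamma/(T-1)$. Since $k\le35\ell$, the proof is complete. ∎

### C. Converse with an entropy condition on the outcomes

A sketch needs to be correct only on average. A point mass at one fresh outcome has this property, however large the class is.

**Theorem 2.** *Suppose $\mathcal Y$ has diameter at most $R$ and is covered by $N$ balls of radius $\varepsilon$. For every class on $\mathcal Y$, every prior $\mu$, and all integers $k,T\ge1$,*
$$w_T(\mu)\le2\varepsilon+\frac{2k^2\mathfrak L_T}{T}+R\sqrt{2^{1-k}\ln N}.$$

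*Proof.* Draw an additional outcome from $P_\Theta$, and let $V$ be the point mass at the nearest center. This sketch has bias at most $\varepsilon$ and information at most $\ln N$. Apply Lemma 2 with $m=T-1$ and $n=\lfloor(T-1)/k\rfloor$. Since $n+1\ge T/k$, Proposition 1 gives the result. ∎

## V. Tightness of the Wasserstein Bound

### A. Parametric Classes

Consider a location family in a $d$-dimensional normed space with bounded parameter set, or any class on an outcome space with $d$ points. In both cases the class is isometric to a subset of a normed space of dimension at most $d$. A volume comparison shows that its doubling dimension is at most $4d$, so the following applies.

**Corollary 1.** *If the doubling dimension is at most $D$, where $D\ge2$, and $0<\alpha\le1$, then*
$$\sup_T\frac{\mathfrak L_T}{T^\alpha}\le\sup_T\frac{\mathfrak W_T}{T^\alpha}\le\frac{C\ell^2}{\alpha}\sup_T\frac{\mathfrak L_T}{T^\alpha}.$$

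*Proof.* Sum (2) and use $\sum_{t\le T}t^{\alpha-1}\le T^\alpha/\alpha$. ∎

### B. Nonparametric Classes

**Corollary 2.** *Let $\mathcal Y$ be a closed subset of the unit ball of a $d$-dimensional normed space. Every class on $\mathcal Y$ satisfies*
$$\mathfrak L_T\le\mathfrak W_T\le C\log^2(2dT)\log(2T)\,(\mathfrak L_T+1).$$

*Proof.* Apply Theorem 2 at time $t$ with $R=2$, $\varepsilon=1/t$, $N\le(1+2t)^d$ and $k=\lceil\log_2(2t^2d\ln(1+2t))\rceil$. This gives $w_t(\mu)\le(2k^2\mathfrak L_t+4)/t$. Sum over $t\le T$. ∎

No density, smoothness or convexity is assumed. The same argument gives a polylogarithmic factor on any bounded outcome space whose metric entropy grows polynomially in $1/\varepsilon$.

### C. Classes with the Largest Ratio

**Theorem 3.** *For every $D\ge2^{68}$ and $T\ge1$, there is a finite class on a compact outcome space, of doubling dimension at most $D$, such that:*

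1. *$\mathfrak M_T(r)\le11$ for every admissible reward $r$;*
2. *under the uniform prior, $w_t\ge c\min\{1,\ell^2/t\}$ for all $t\le T$.*

*In particular, $\mathfrak W_T\ge c\,\Lambda(T,D)\,\mathfrak L_T$ for this class.*

*Proof.* The parameter will be a collection of tables whose entries are revealed at random. We embed it in a sup-norm space so that each fixed coordinate is learned quickly, while some coordinate remains uncertain for a long time.

*Step 1: tables.* Let $h=4^s$ be the largest power of four with $17h\le\ell$. Then $s\ge1$ and $h>\ell/68$. For $1\le i\le s$, put $h_i=2^{-i}h$, and take disjoint sets $\mathcal U_i$ of size $4\cdot8^ih$. Let $\mathcal U$ be their union.

Let $\mathcal C$ consist of the sets $S\subseteq\mathcal U$ with $|S\cap\mathcal U_i|=h_i$ for all $i$. Then
$$|\mathcal C|\le\prod_{i=1}^s(4e\cdot16^i)^{h_i}\le2^{12h}.$$
A *table* is a map from $\mathcal C$ to an alphabet of size $2^{12h+3}$.

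Give each element of $\mathcal U_i$ weight $1/h_i$. Call $\mathcal I\subseteq\mathcal U$ *large* if it contains at least half of every $\mathcal U_i$. For a large $\mathcal I$ and tables $z,z'$, consider the sets $B\subseteq\mathcal I$ such that
$$z(S)=z'(S)\quad\text{for all }S\in\mathcal C\text{ with }B\subseteq S\subseteq\mathcal I .$$
Let $d_{\mathcal I}(z,z')$ be the minimum of $1$ and the least total weight of such a set $B$. Taking unions of the sets $B$ shows that $d_{\mathcal I}$ is a pseudometric. It has three further properties.

- **(a)** If $v\in\mathcal I\cap\mathcal U_i$ and the tables agree on every $S\ni v$, then $d_{\mathcal I}(z,z')\le1/h_i$.
- **(b)** If the tables differ on every $S\in\mathcal C$ contained in $\mathcal I$, then $d_{\mathcal I}(z,z')=1$. Indeed, each $B\subseteq\mathcal I$ of weight below one extends to such an $S$.
- **(c)** If $z\ne z'$, then $d_{\mathcal U}(z,z')\ge1/h$, because $B$ cannot be empty.

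*Step 2: the class.* Let $K=\lceil\log_2T\rceil$. A parameter $\theta$ consists of tables $\theta_{j,q}$, with *level* $0\le j\le K$ and $1\le q\le4^{h+1}$. Define $x_\theta\in[0,1]^{\mathcal G}$ by
$$x_\theta(g)=2^{-j}d_{\mathcal I}(\theta_{j,q},z),\qquad g=(j,q,\mathcal I,z),$$
where $\mathcal G$ is the finite set of such tuples with $\mathcal I$ large and $z$ a table.

In each round, each table of level $j$ receives a probe of type $i\in\{0,\dots,s\}$ with probability $2^{-j}4^i/h$. A probe of type $0$ reveals the whole table. A probe of type $i\ge1$ selects a uniform $v\in\mathcal U_i$ and reveals all entries indexed by sets containing $v$. All these choices are independent of each other and of $\theta$. Let $Z_t$ record the probes of round $t$ and the entries they reveal.

Put $\gamma=2^{-K}/(24hT)$, and let the $\xi_t$ be independent and uniform on $[0,|\mathcal G|/\gamma]^{\mathcal G}$. The outcome and the metric are
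$$Y_t=(Z_t,\ x_\theta+\xi_t),\qquad\rho\big((\zeta,x),(\zeta',x')\big)=\gamma\mathbf 1\{\zeta\ne\zeta'\}+\|x-x'\|_\infty .$$
The outcome space is a finite set times a cube. Shifting $\xi_t$ by a vector in $[0,1]^{\mathcal G}$ changes its law by at most $\gamma$ in total variation.

*Step 3: dimension.* Coordinate test functions and the coupling with common noise give
$$\|x_\theta-x_{\theta'}\|_\infty\le W(P_\theta,P_{\theta'})\le\|x_\theta-x_{\theta'}\|_\infty+\gamma .$$
By (c) and the choice of $\gamma$, it follows that $W(P_\theta,P_{\theta'})\le2\|x_\theta-x_{\theta'}\|_\infty$.

Consider a subset of $W$-diameter at most $2u$. By (c), all levels with $2^{-j}>2uh$ are constant on it. Partition it according to the levels with $u/2<2^{-j}\le2uh$. Each part has $W$-diameter at most $u$.

There are at most $\log_2(4h)$ such levels, each described by at most $4^{h+1}2^{12h}(12h+3)\le2^{16h}$ bits. The doubling dimension is therefore at most $2^{17h}\le D$.

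*Step 4: mean rewards are almost affine.* Fix an admissible $r$, an action $a$ and a value $\zeta_0$. Let $\psi(x)=r((\zeta_0,x),a)$. Replacing $Z_t$ by $\zeta_0$ changes the reward by at most $\gamma$. Almost everywhere $\|\nabla\psi\|_1\le1$, and
$$\mathbb E\psi(x_\theta+\xi)-\mathbb E\psi(\xi)=\int_0^1\mathbb E\langle\nabla\psi(\lambda x_\theta+\xi),x_\theta\rangle\,d\lambda .$$
By the total variation bound, the integrand is within $2\gamma$ of its value at $\lambda=0$. With $\beta_a=\mathbb E\psi(\xi)$ and $f_a=\mathbb E\nabla\psi(\xi)$, we obtain
$$|\bar r(\theta,a)-\beta_a-\langle f_a,x_\theta\rangle|\le3\gamma,\qquad\|f_a\|_1\le1.\tag{3}$$

*Step 5: regret.* Fix any prior, and let $a(\theta)$ be an optimal action for $\theta$. In round $n+1$, draw $\Theta'$ from the posterior given $Z^n$ alone and play $a(\Theta')$. Since $\Theta'$ has the law of $\Theta$, (3) bounds the regret of this round by
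$$\mathbb E\big[\bar r(\Theta',a(\Theta'))-\bar r(\Theta,a(\Theta'))\big]\le6\gamma+\mathbb E\sum_g|f_{a(\Theta')}(g)|\,|x_{\Theta'}(g)-x_\Theta(g)|.\tag{4}$$

Fix $g=(j,q,\mathcal I,z)$. Call a probe of table $(j,q)$ *useful* if it has type $0$ or selects an element of $\mathcal I$. Let $\tau_i$ be the first round with a useful probe of type $i$. Since $\mathcal I$ is large, $\mathbb E\tau_i\le2^{j+1}4^{-i}h$.

The parameters $\Theta$ and $\Theta'$ agree on all revealed entries. Consider the least $i$ with $\tau_i\le n$, if there is one. Property (a) then gives
$$|x_{\Theta'}(g)-x_\Theta(g)|\le\kappa_n(g):=2^{-j}\Big(\mathbf 1\{n<\tau_s\}+\sum_{i=1}^s\frac{\mathbf 1\{n<\tau_{i-1}\}}{h_i}\Big).$$
Summing over time,
$$\sum_{n\ge0}\mathbb E\,\kappa_n(g)\le2+8\sum_{i=1}^s2^{-i}\le10 .$$

The variable $\kappa_n(g)$ depends only on the pattern of probes. That pattern is independent of $\Theta'$, because $(\Theta',Z^n)$ has the law of $(\Theta,Z^n)$. Hence the last term of (4) is at most $\sum_g\pi_g\,\mathbb E\kappa_n(g)$, where $\pi_g=\mathbb E|f_{a(\Theta)}(g)|$.

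The weights $\pi_g$ do not depend on $n$ and sum to at most one. The total Bayesian regret is thus at most $10+6\gamma T\le11$. The prior was arbitrary and the class is finite, so duality proves part 1.

*Step 6: Wasserstein distances.* Take the uniform prior and fix $t\le T$. Let $j\ge0$ be least with $t\le2^jh^2$. Then $j\le K$ and $2^{-j}\ge\frac12\min\{1,h^2/t\}$.

Call a table of level $j$ *hidden* if, before round $t$, it has had no probe of type $0$ and its set $\mathcal I$ of unselected elements is large. The first event has probability at least
$$(1-2^{-j}/h)^{2^jh^2}\ge4^{-h}.$$
The expected number of probes of type $i$ is at most $4^ih$. By Markov's inequality, the second event has probability at least $1-\sum_{i\ge1}2^{-i-1}=1/2$. The two events are independent, and so are the $4^{h+1}$ tables. Some table is therefore hidden with probability at least $1-e^{-2}$.

Let $\Theta'$ be a posterior draw given $Z^{t-1}$, and consider the first hidden table. Its entries indexed by $S\subseteq\mathcal I$ are unrevealed, so their values in $\Theta$ and $\Theta'$ are conditionally independent and uniform. They all differ with probability at least $1-|\mathcal C|2^{-12h-3}\ge7/8$. By (b),
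$$\mathbb P\big(\|x_\Theta-x_{\Theta'}\|_\infty\ge2^{-j}\big)\ge\tfrac78(1-e^{-2})\ge\tfrac34 .$$

By the triangle inequality, every estimator $\hat x$ based on $Z^{t-1}$ and independent noise satisfies
$$\mathbb E\min\{2^{-j},\|x_\Theta-\hat x\|_\infty\}\ge\tfrac38\,2^{-j}.$$
Replacing the noise vectors by their observed shifts changes the joint law of parameter and data by at most $T\gamma\le1/24$ in total variation. Every estimator based on $Y^{t-1}$ therefore has expected error at least $2^{-j}/3$. Using coordinate test functions once more,
$$w_t\ge\mathbb E\big\|x_\Theta-\mathbb E[x_\Theta\mid Y^{t-1}]\big\|_\infty\ge\tfrac16\min\{1,h^2/t\}.$$
Since $h>\ell/68$, this proves part 2. ∎

Taking $\ell\ge\sqrt T$ gives, for each horizon, a finite class with $\mathfrak W_T\ge cT$ and minimax regret at most $11$ for every admissible reward.

## VI. Conclusion

For single-state models, Theorems 1 and 3 determine the worst-case loss in the Wasserstein regret bound up to absolute constants: it is $\log^2D\cdot\log(1+T/\log^2D)$. Corollaries 1 and 2 show that the bound captures the regret of the hardest Lipschitz reward in the usual parametric and nonparametric settings.

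The converse does not extend to arbitrary MDPs. If the state reveals the current outcome, regret vanishes although the outcome law may be hard to learn. Two questions remain open. One is whether a converse holds when only rewards are observed. The other is whether Theorem 2 needs its entropy condition when an additive error of the order of the outcome diameter is allowed. Theorem 3 does not decide this, because its outcome space has much larger diameter than its model class.
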